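# Upper-bound Control of Long-time Averages in Polynomial Systems: Undecidability of the Joint Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper-bound control chooses a polynomial feedback and an auxiliary function together, so as to minimize a sum-of-squares bound on the long-time average cost. We prove that no algorithm can approximate the optimal value of this non-convex problem when the degrees of the unknowns are unrestricted. For systems with seven states, seven inputs and a quadratic cost, it is undecidable whether the value is $0$ or at least $4$, even though every state can be steered to the origin at finite total cost. With bounded inputs, undecidability survives perturbations of the plant of a fixed size. It also holds for dissipative quadratic systems of Galerkin type, with seven bounded inputs and unrestricted dimension. For single-input systems with ten states, it is undecidable whether small feedback lowers the bound at all. The same construction shows that local stabilizability by continuous feedback is undecidable for asymptotically controllable homogeneous polynomial systems with eight states. The proofs rest on Novikov's undecidability theorem and the h-cobordism theorem.

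**Keywords:** Sum of squares; Long-time average; Polynomial systems; Non-convexity; Undecidability; Feedback stabilization

## 1. Introduction

In drag reduction and similar applications, the aim of control is a small long-time average of a cost. Such averages are expensive to compute, and it was proposed in [1] to minimize an upper bound instead. For polynomial systems, a bound is certified by an auxiliary function $V$ and a sum-of-squares (SOS) identity. When the controller is fixed, the search for $V$ is convex, and on a trapping ball it gives arbitrarily sharp bounds [2, 3]. The optimal average cost over open-loop inputs also has a convex formulation [4].

The design problem is harder, because the controller multiplies $\nabla V$. Huang and Chernyshenko [5] expanded both unknowns in a small amplitude and obtained a sequence of convex problems. Other approaches alternate between the unknowns [6], or gain convexity by asking for a guarantee only for almost every initial state [7]. None of them tells how far the result is from the best bound that some controller could achieve. This paper asks whether any method can.

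Known complexity results leave this open. Bilinear matrix inequalities are NP-hard [8], and so is static output feedback [9], but both problems are decidable. Exponential degree lower bounds for Lyapunov certificates are given in [10], and obstructions to exact convexification are studied in [11]. Undecidability is known for systems that simulate a computer, such as saturated linear systems [12]. There the difficulty is already present without control.

We show that the design step is undecidable even for dissipative gradient flows whose true optimal cost is known to be zero. Theorem 1 treats the optimization problem posed in [5], with seven inputs. It implies that there is no computable bound on the degrees required, and no complete system of checkable lower-bound certificates. Theorem 2 shows that, with bounded inputs, the phenomenon is robust. Theorem 3 shows that it remains with one input of arbitrarily small amplitude. Theorem 4 concerns continuous feedback stabilization: no algorithm can turn necessary conditions such as those of Brockett [13] and Coron [14] into a complete test. Theorem 5 treats quadratic systems with an energy-conserving nonlinearity.

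The idea is to place the plant in a region that no input can leave. The region has the homology of a ball, and it is a ball exactly when a given Turing machine halts. That non-contractibility obstructs continuous stabilization is classical [15, 16]. The regions come from Novikov's theorem [17, 18], which Nabutovsky used to obtain non-recursive degree growth in real algebraic geometry [19]. Robust undecidability of topological origin is also known for systems of equations [20]. The contribution here is the reduction to control design, with certificates on one side and an obstruction to all continuous controllers on the other.

Section 2 collects the tools, and Section 3 formulates the problem. Section 4 contains the construction and Theorems 1–4. Section 5 treats models of Galerkin type, and Section 6 concludes.

## 2. Background

### 2.1. SOS bounds on long-time averages

For $\dot x=f(x)$ and a cost $\Phi$, let

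$$\bar\Phi=\limsup_{T\to\infty}\frac1T\int_0^T\Phi(x(t))\,dt .$$

If $\Phi+f\cdot\nabla V\le C$ along a bounded trajectory, then $\bar\Phi\le C$ on it. Write $B_r$ for the closed ball of radius $r$ about the origin.

Let $X=\{c_i\ge0\}$ be a product of balls, with the usual quadratic $c_i$. Let $Q(X)$ be the set of polynomials $\sigma_0+\sum_i\sigma_ic_i$ with all $\sigma_i$ SOS. By Putinar's theorem [21], every polynomial that is positive on $X$ belongs to $Q(X)$.

Suppose that $f$ is $C^1$, that $\Phi$ is continuous and that $X$ is forward invariant. It is proved in [2] that

$$\max_{x(0)\in X}\bar\Phi=\max_\mu\int\Phi\,d\mu=\inf_{V\in C^1}\max_X\,(\Phi+f\cdot\nabla V),\tag{1}$$

where $\mu$ ranges over the ergodic invariant probability measures on $X$. Polynomial $V$ suffice, by approximation in $C^1$.

The formulation in [5] uses no multipliers. For it we need the following lemma, whose proof is a high-degree perturbation in the spirit of [22]. The leading form of a polynomial is its homogeneous part of highest degree.

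**Lemma 1.** *Let $f$ and $\Phi$ be polynomial. Suppose that $s=-x\cdot f$ has leading form $c|x|^{2l}$, with $c>0$ and $l\ge2$. If $\bar\Phi\le C$ on all trajectories, then for each $\delta>0$ there is a polynomial $V$ such that $C+\delta-\Phi-f\cdot\nabla V$ is SOS.*

*Proof.* Put $\rho=|x|^2$, and write $a\succeq b$ if $a-b$ is SOS. A polynomial in $\rho$ that is non-negative for $\rho\ge0$ is SOS in $x$. For monomials $m_1,m_2$ and $\eta>0$,

$$\eta\rho^{\deg m_1}+\eta^{-1}\rho^{\deg m_2}\succeq\eta m_1^2+\eta^{-1}m_2^2\succeq\pm2m_1m_2 .$$

Apply this to the lower-order monomials of $s$, with $\deg m_1\le l$, $\deg m_2<l$ and $\eta$ small. It follows that $s\succeq\rho-\rho_0$ for some $\rho_0\ge0$.

Let $\rho_1=\rho_0+2$. The ball $\{\rho\le\rho_1\}$ is forward invariant, so (1) and Putinar's theorem give

$$C+\delta/2-\Phi-f\cdot\nabla V_0=\sigma_0+\sigma_1(\rho_1-\rho).$$

Choose $M$ and $d$ with $M(1+\rho)^d\succeq\sigma_1$. For an integer $j\ge\rho_1$, put $\lambda=(\rho/\rho_1)^j$ and $\psi=M\lambda(1+\rho)^d$. Since $\rho_1-\rho+\lambda\ge0$ for $\rho\ge0$, we have $\sigma_1(\rho_1-\rho)\succeq-\sigma_1\lambda\succeq-\psi$.

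Take $V=V_0+\frac12\int_0^\rho\psi$. Then

$$C+\delta-\Phi-f\cdot\nabla V\succeq\delta/2-\psi+\psi s\succeq\delta/2+\psi(\rho)(\rho-\rho_0-1).$$

As $j\to\infty$, $\psi\to0$ uniformly on $[0,\rho_0+1]$. For large $j$ the last expression is therefore non-negative for $\rho\ge0$, and hence SOS. ∎

### 2.2. Results from logic and topology

A space is *acyclic* if it has the integral homology of a point. We use three published results.

**(T1)** An algorithm converts any Turing machine into a finite presentation of a group $G$ with $H_1(G)=H_2(G)=0$, such that $G$ is trivial if and only if the machine halts. This is Novikov's refinement of the Adian–Rabin theorem [17, §10], [18].

**(T2)** First-order statements about real polynomials with rational coefficients are decidable. Pairs of compact semialgebraic sets can be triangulated algorithmically [23].

**(T3)** Let $A$ be a compact smooth cobordism of dimension at least six between $M_0$ and $M_1$. If $A$, $M_0$ and $M_1$ are simply connected and $H_*(A,M_0)=0$, then $A$ is diffeomorphic to $M_0\times[0,1]$ [24, Theorem 9.1].

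## 3. Problem Formulation

Consider

$$\dot x=f(x)+g(x)u,\tag{2}$$

where $f$, $g$ and the cost $\Phi(x,u)$ are polynomials with rational coefficients. The design problem of [5] is

$$C_{SOS}=\inf_{u,V}\ \{C:\ C-\Phi(x,u)-(f+gu)\cdot\nabla V\ \text{is SOS}\},\tag{3}$$

where $u(x)$ and $V(x)$ are polynomials of any degree.

For inputs limited by $|u|\le\epsilon$, let $X$ be a product of balls that is forward invariant under all such inputs. Define

$$C_{SOS}(\epsilon)=\inf_{u,V}\ \{C:\ C-\Phi-(f+gu)\cdot\nabla V\in Q(X),\ \ \epsilon^2-|u|^2\in Q(X)\}.\tag{4}$$

**Lemma 2.** *Let $\epsilon>0$. If a smooth feedback with $|u|\le\epsilon$ gives $\bar\Phi\le C$ on all trajectories in $X$, then $C_{SOS}(\epsilon)\le C$.*

*Proof.* By (1), there is a polynomial $V$ with $\Phi+(f+gu)\cdot\nabla V<C+\delta$ on $X$. The inequality persists when $u$ is scaled down slightly and then approximated by a polynomial with $|u|<\epsilon$ on $X$. Apply Putinar's theorem and let $\delta\to0$. ∎

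Our lower bounds hold for a much larger class of controllers. A *continuous controller* is any rule that assigns an input to each initial state, subject to two conditions:

- the input is bounded on bounded time intervals during which the state stays bounded;
- the solution is jointly continuous in time and in the initial state.

This includes locally Lipschitz static and time-varying feedback. It also includes well-posed dynamic feedback of any order, started from a fixed internal state.

## 4. Undecidability of bound optimization for controlled polynomial systems

### 4.1. Basic construction

Fix $\kappa=1/100$. Given a Turing machine, carry out the following steps.

**(s0)** Compute the presentation of $G$ from (T1).

**(s1)** Find a polynomial $p$ on $\mathbb R^7$ with rational coefficients and the following properties.

- **(P1)** $p<-1$ on $B_3$, and $p>1$ for $|x|\ge4$. There is no critical value in $[-1,1]$. The leading form is a positive multiple of a power of $|x|^2$.
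- **(P2)** $D=\{p\le0\}$ is acyclic, and $\pi_1(D)\cong\pi_1(\partial D)\cong G$.

Put

$$A_1=\{|x|\ge3,\ p\le-1\},\qquad A_2=\{|x|\le4,\ p\ge1\},\qquad h=p\,(|x|^2-4).$$

**(s2)** Find a polynomial $U$ with rational coefficients such that $F=-\nabla U$ has the following properties.

- **(F1)** $F=-x+O(|x|^2)$ at the origin, and $F\cdot x\le-|x|^2/2$ on $B_1$.
- **(F2)** $|F|<\kappa$ on $A_1\cup A_2$.
- **(F3)** $F\cdot\nabla p<\kappa|\nabla p|$ where $|p|\le1$. Also $F\cdot x<\kappa|x|$ where $1\le|x|\le3$ or $|x|\ge4$.
- **(F4)** $F\cdot\nabla p<-2|\nabla p|$ where $p=0$. Also $F\cdot x<-|x|^2$ where $|x|=2$ or $|x|\ge5$.
- **(F5)** The leading form of $F$ is $-c|x|^{q-1}x$, with $c>0$, $q$ odd and $q\ge\deg p+4$.

The drift is thus weak on $A_1$ and $A_2$. It points strongly inward on $\partial D$ and $\partial B_2$, whose union is the zero set of $h$.

**Lemma 3.** *Steps (s0)–(s2) can be performed by an algorithm that always terminates.*

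*Proof.* We first show that $p$ exists. Let $K_2$ be the presentation complex of $G$. The group $H_2(K_2)$ is free. Since $H_2(G)=0$, Hopf's theorem shows that its elements are represented by spheres. Attaching 3-cells along a basis gives a finite acyclic complex with fundamental group $G$, as in [25].

Replace this complex by a homotopy equivalent 3-dimensional simplicial complex $K$, and embed $K$ in $\mathbb R^7$ by general position. Let $D_0$ be a smooth regular neighbourhood [26]. Then $D_0\simeq K$ and $\partial D_0\simeq D_0\setminus K$. Since $K$ has codimension four, $\pi_1(\partial D_0)\cong\pi_1(D_0)\cong G$.

After a translation and a radial diffeomorphism, $B_3\subset\operatorname{int}D_0$ and $D_0\subset\operatorname{int}B_4$. Choose a smooth defining function for $D_0$, scaled so that the first two sentences of (P1) hold. Approximate it in $C^1(B_6)$ by a rational polynomial, and add $(|x|^2/25)^l$. For large $l$, the added term is $C^1$-small on $B_4$ and dominates outside $B_6$. The result satisfies (P1). Its sublevel set is isotopic to $D_0$, so (P2) holds too.

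To find $p$, enumerate the rational polynomials. By (T2), we can decide (P1) and acyclicity, and compute presentations of both fundamental groups. An isomorphism with $G$, when it exists, is found by enumerating Tietze transformations. Interleaving these searches produces a suitable $p$.

Next we show that $U$ exists. Take a smooth function $U_0$ of the following form.

- It equals $|x|^2/2$ on $B_1$.
- It is constant on a neighbourhood of $A_1$ and on a neighbourhood of $A_2$.
- It is a non-decreasing function of $p$ on $\{|p|\le1\}$, with $|\nabla U_0|>2$ on $\{p=0\}$.
- It is a non-decreasing function of $|x|$ on $B_3$ and on $\{|x|\ge4\}$. Its radial derivative is $3$ at $|x|=2$, and $2|x|$ for $|x|\ge5$.

Approximate $U_0$ in $C^2(B_7)$ by a rational polynomial with the same 2-jet at the origin, and add $(|x|^2/36)^l$. For large $l$, the added term is $C^2$-small on $B_5$ and dominates outside $B_7$. Its contribution to $F$ always points inward. Hence (F1)–(F5) hold. These conditions are decidable, so enumeration finds $U$. ∎

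The next three lemmas describe the dynamics. The first does not depend on whether the machine halts.

**Lemma 4.** *Every state can be steered into $B_1$ in finite time by the system $\dot x=F+v$ with $|v|\le1/2$. The same holds for $\dot x=F+hu$ with a bounded input.*

*Proof.* The drift brings every state into $B_5$. On each of the layers $\{4\le|x|\le5\}$, $\{|p|\le1\}$ and $\{1\le|x|\le3\}$, let $\mathbf n$ be the unit vector along $-x$, $-\nabla p$ and $-x$, respectively. By (F3), the input $v=\mathbf n/2$ carries the state across the layer. So does $u=\beta h\mathbf n$ for large $\beta$, because $F\cdot\mathbf n>0$ wherever $h=0$.

The set $A_1$ is a connected manifold with a ball removed, so it is connected. The set $A_2$ is connected by Alexander duality. On both sets $|F|<\kappa$ and $h\ne0$. Either system can therefore cancel $F$ there and slowly follow a path to the next layer. ∎

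**Lemma 5.** *Consider solutions of $\dot x=\sigma(t)\,(F(x)+v(t))$, where $\sigma\ge0$ is locally bounded. Assume that either $|v|\le3/2$, or $v=h(x)u(t)$ with $u$ locally bounded. Then $D$ is forward invariant.*

*Suppose also that the machine does not halt. Let $x(t;x_0)$, for $t\ge0$ and $x_0\in D$, be a jointly continuous family of such solutions with $x(0;x_0)=x_0$. The functions $\sigma$ and $v$ may depend on $x_0$. Then some member of the family satisfies $2\le|x(t)|\le4$ for all $t\ge0$.*

*Proof.* Fix a solution and a bounded time interval. By (F4), $p(x(t))$ is non-increasing while $x(t)$ is sufficiently near $\partial D$. Likewise $|x(t)|$ is non-increasing near $\partial B_2$. Hence $D$ and the open ball $\{|x|<2\}$ are forward invariant.

Suppose that every member of the family enters this open ball. The sets $\{x_0:|x(t;x_0)|<2\}$ are open in $D$, increase with $t$ and cover $D$. By compactness, $x(T;D)\subset B_2$ for some $T$.

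The family is then a homotopy, inside $D$, from the identity to a map into the convex set $B_2\subset D$. Thus $D$ is contractible and $G$ is trivial, a contradiction. Finally, $D\subset B_4$. ∎

**Lemma 6.** *If the machine halts, there is a smooth function $W$ on $\mathbb R^7$ whose only critical point is the origin, such that*

$$W=|x|^2\ \text{ for }|x|\le3\text{ and for }|x|\ge4,\qquad W=p+12\ \text{ for }|p|\le1 .$$

*Moreover, $F\cdot\nabla W\le\kappa|\nabla W|$ everywhere.*

*Proof.* The sets $D_\pm=\{p\le\pm1\}$ are diffeomorphic to $D$. They are acyclic and simply connected. Their boundaries are connected, by duality, and simply connected, by (P2).

Apply van Kampen's theorem to $D_-=B_3\cup A_1$ and to $B_4=D_+\cup A_2$. It shows that $A_1$ and $A_2$ are simply connected. By excision,

$$H_*(A_1,\partial B_3)=H_*(D_-,B_3)=0,\qquad H_*(A_2,\partial D_+)=H_*(B_4,D_+)=0 .$$

By (T3), both $A_i$ are products. They therefore carry functions without critical points, running from $9$ to $11$ on $A_1$ and from $13$ to $16$ on $A_2$. By uniqueness of collars, these can be chosen to join the prescribed pieces smoothly. The last inequality follows from (F1)–(F3). ∎

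When the machine halts, choose a smooth radial cutoff $\chi$ with values in $[0,1]$. Let it equal $1$ for $1\le|x|\le5$, and vanish for $|x|\le1/2$ and for $|x|\ge6$. Put

$$k=-\chi\,\nabla W/|\nabla W| .$$

For $\gamma\ge3\kappa$ and $|d|\le\kappa$, Lemma 6 and (F1) give

$$\begin{aligned}(F+\gamma k+d)\cdot\nabla W&\le-\kappa|\nabla W| &&(1\le|x|\le5),\\ (F+\gamma k+d)\cdot x&\le-|x|^2/2+|d||x| &&(|x|\le1).\end{aligned}\tag{5}$$

Also $F\cdot\nabla W<0$ wherever $h=0$. For large $\beta$, the feedback $u_0=\beta hk$ therefore satisfies

$$(F+hu_0)\cdot\nabla W<0\qquad(x\ne0).\tag{6}$$

The algorithm never has to compute $W$ or $k$.

### 4.2. The unconstrained design problem

**Theorem 1.** *For the system constructed above,*

$$\dot x=F(x)+h(x)u,\qquad x,u\in\mathbb R^7,\qquad\Phi=|x|^2+|u|^2,$$

*the following statements hold.*

1. *Every state can be steered asymptotically to the origin at finite total cost.*
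2. *If the machine halts, then $C_{SOS}=0$.*
3. *If it does not, every continuous controller has a bounded trajectory on which $\Phi\ge4$ at all times. In particular, $C_{SOS}\ge4$.*

*Proof.* For statement 1, use Lemma 4 and then switch the input off. By (F1), the state decays exponentially.

Statement 3 follows from Lemma 5, since a certificate in (3) bounds $\bar\Phi$ on every bounded trajectory. The invariance of $D$ also shows that $C_{SOS}\ge0$ in all cases.

Suppose that the machine halts. On $B_{1/2}$ we have $u_0=0$ and $F\cdot\nabla W\le-|x|^2$. Together with (6) and compactness, this gives a constant $c_0$ such that

$$|x|^2+|u_0|^2+c_0(F+hu_0)\cdot\nabla W\le0\quad\text{on }B_5.\tag{7}$$

Let $\tilde k$ be a polynomial field that approximates $\beta k$ uniformly on $B_7$, and set

$$u=h\,\big(\tilde k-(|x|^2/36)^l\,x\big).$$

Fix $\delta>0$. Choose the approximation accurate enough, and then $l$ large enough. Then $u$ is so close to $u_0$ on $B_5$ that (7) holds for $u$ with right-hand side $\delta$.

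Moreover, $x\cdot(F+hu)<0$ for $|x|\ge5$. For $|x|\le7$ this follows from (F4) and $k\cdot x\le0$. For $|x|\ge7$ it follows because the term containing $l$ dominates $\tilde k$.

Every closed-loop trajectory thus enters $B_5$, stays there, and has $\bar\Phi\le\delta$. For large $l$, the leading form of $-x\cdot(F+hu)$ is a positive multiple of a power of $|x|^2$, by (P1). Lemma 1 gives $C_{SOS}\le2\delta$. Since $\delta$ is arbitrary, $C_{SOS}=0$. ∎

**Corollary 1.** *The following statements hold already for the systems of Theorem 1.*

1. *No algorithm computes $C_{SOS}$ with an error less than $2$.*
2. *No computable function of the size of the data bounds the degrees of $u$ and $V$ needed to certify $C=1$, whenever this is possible.*
3. *Every sound and algorithmically checkable system of finite certificates for the assertion $C_{SOS}\ge1$ fails on some system with $C_{SOS}\ge4$.*

*Proof.* An algorithm as in statement 1 would decide the halting problem. For fixed degrees, feasibility of (3) with $C=1$ is decidable by (T2), so a computable degree bound would decide it too. If statement 3 were false, we could enumerate lower-bound certificates while running the machine. One of the two processes would stop, again deciding the halting problem. ∎

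**Remark 1.** Exhaustive search over degrees gives upper bounds that converge to $C_{SOS}$. What is impossible is to know when they are close. The question whether $C_{SOS}<1$ is therefore equivalent to the halting problem.

### 4.3. Bounded feedback and small feedback

Theorem 1 uses the exact vanishing of $h$. With bounded inputs, no exact structure is needed.

**Theorem 2.** *Let $X=B_5\subset\mathbb R^7$. Let $\tilde F$ be any polynomial field with $|\tilde F-F|\le1/100$ on $X$, and consider*

$$\dot x=\tilde F(x)+u,\qquad|u|\le1,\qquad\Phi=|x|^2+|u|^2 .$$

*From every state in $X$, some input achieves $\bar\Phi\le1/2500$. If the machine halts, then $C_{SOS}(1)\le1/2500$. If it does not, then $C_{SOS}(1)\ge4$, and every continuous controller has a trajectory with $\Phi\ge4$ at all times.*

*Proof.* The ball $X$ is forward invariant by (F4). Put $d=\tilde F-F$.

Apply $u=v-d$, with $v$ from Lemma 4, until the state reaches $B_1$. Then set $u=0$. By (F1), $\limsup|x|\le2\kappa=1/50$, which proves the first assertion.

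If the machine halts, use $u=k/2$. By (5), every trajectory has $\limsup|x|\le1/50$, and so $u=0$ eventually. Lemma 2 applies.

If the machine does not halt, apply Lemma 5 with $v=u+d$. ∎

**Remark 2.** With margins of this kind, the *analysis* of a given closed loop is decidable. Let a polynomial field $f$ point strictly into a ball $X$, and let $\Phi$ be polynomial, with all data rational. Suppose that one of the following holds:

- (a) every solution of $|\dot x-f(x)|\le\kappa$ in $X$ has $\bar\Phi\le1$;
- (b) some solution of $\dot x=f(x)$ in $X$ has $\bar\Phi\ge4$.

Run two searches in parallel. The first looks for an SOS certificate of the bound $2$. By (1), it succeeds exactly in case (a).

The second looks for a periodic curve in $X$ with $|\dot x-f(x)|<\kappa$ and mean cost above $2$. The curve is to be a trigonometric polynomial with rational coefficients and frequency. This search fails in case (a). In case (b) it succeeds: take a recurrent generic orbit of a maximizing measure in (1), close up a long segment, and approximate it. The undecidability in Theorem 2 is therefore due to the design step.

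We turn to the setting of [5], with one input of small amplitude. Let $w\in\mathbb C\cong\mathbb R^2$ and $z\in\mathbb R$, and put $b(w)=7^{-1/2}(\operatorname{Re}w^j)_{j=1}^7$. Consider

$$\dot w=(i+1-|w|^2)w,\qquad\dot z=-z+u,\qquad\dot x=z^2\big(F(x)+b(w)\big),\tag{8}$$

$$\Phi=u^2+100\big(1-z^2+z^2|w|^2|x|^2\big).$$

Take $X=\{|x|\le5,\ |w|\le1,\ |z|\le1\}$. On $X$ we have $|b|\le1$ and $\Phi\ge0$. The set $X$ is forward invariant for $|u|\le1$. Without control, $z\to0$ and $\bar\Phi=100$ on every trajectory.

**Theorem 3.** *Consider the single-input system (8), which has ten states. If the machine does not halt, then $C_{SOS}(\epsilon)=100$ for all $\epsilon\in(0,1]$. If it halts, then $C_{SOS}(\epsilon)\le100-\epsilon^2$ for all sufficiently small $\epsilon>0$.*

*Proof.* Suppose that the machine does not halt. Start from $w=1$, $z=0$ and $x\in D$. Apply Lemma 5 with $\sigma=z^2$ and $v=b(w)$. Every continuous controller has a trajectory with $|w|=1$ and $|x|\ge2$, on which $\Phi\ge100$. The reverse inequality follows from Lemma 2 with $u=0$.

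Suppose now that it halts. Put $\tau=\epsilon/4$ and

$$Z(x,w)=\big(1+\tfrac12k(x)\cdot b(w)\big)^{1/2},\qquad\tfrac12\le Z^2\le\tfrac32 .$$

Use the smooth feedback

$$u=\tau\big(Z+\dot w\cdot\nabla_wZ+\tau^2Z^2(F+b)\cdot\nabla_xZ\big),$$

where $\dot w$ stands for the right-hand side in (8). On $X$ we have $|\dot b|^2\le\frac27\sum_{j=1}^7j^2=40$. Hence

$$|Z+\dot w\cdot\nabla_wZ|\le\sqrt{3/2}+\sqrt5<3.5,$$

and $|u|\le4\tau=\epsilon$ for small $\tau$.

The error $e=z-\tau Z$ obeys

$$\dot e=-e\big(1+\tau(z+\tau Z)(F+b)\cdot\nabla_xZ\big),$$

so it decays exponentially for small $\tau$. Every ergodic measure is therefore supported in $\{z=\tau Z\}$, and in either $\{w=0\}$ or $\{|w|=1\}$. On its support,

$$\Phi\le100-34\tau^2+150\tau^2|w|^2|x|^2.\tag{9}$$

It remains to estimate the mean of $|x|^2$ when $w=e^{i\theta}$. There $\dot\theta=1$ and $\dot x=\tau^2Y(x,\theta)$, with $Y=Z^2(F+b)$. The averages over $\theta$ of $b$ and $bb^T$ are $0$ and $I/14$. The average of $Y$ is thus $Y_0=F+k/28$.

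Since $1/28>3\kappa$, (5) gives a constant $c_0$ with $c_0Y_0\cdot\nabla W\le-|x|^2$ on $B_5$. Let $W_1(x,\theta)$ be a smooth periodic solution of $\partial_\theta W_1=-c_0(Y-Y_0)\cdot\nabla W$. Then

$$\frac d{dt}\big(c_0\tau^{-2}W+W_1\big)=c_0Y_0\cdot\nabla W+\tau^2Y\cdot\nabla_xW_1\le-|x|^2+O(\tau^2).$$

The mean of $|x|^2$ is therefore $O(\tau^2)$. By (9) and (1), every trajectory has $\bar\Phi\le100-34\tau^2+O(\tau^4)$. For small $\tau$ this is at most $100-\epsilon^2$, and Lemma 2 completes the proof. ∎

**Remark 3.** In Theorem 3, $C_{SOS}(\epsilon)=100+O(\epsilon^2)$, because the mean of $z^2$ is at most $\epsilon^2$. The terms of order zero and one are thus known, but it is undecidable whether the term of order two vanishes. An expansion such as that of [5] can find useful controllers. No computable expansion can recover the optimal coefficients for all polynomial systems.

### 4.4. Local stabilization

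For a homogeneous system, stability is governed by the long-time average of the radial growth rate. This turns the construction into a local result. For $y=(\xi,r)\in\mathbb R^7\times\mathbb R$, consider

$$\begin{aligned}\dot\xi&=r^qF(\xi/r)+r^{q-3}(|\xi|^2-r^2)\,\xi+r^{q-2}h(\xi/r)\,u,\\ \dot r&=r^{q-2}(|\xi|^2-r^2).\end{aligned}\tag{10}$$

By (F5), the drift and the input matrix are homogeneous polynomials, of degrees $q$ and $q-2$.

**Theorem 4.** *The system (10), which has eight states and seven inputs, has the following properties.*

1. *Every state $y_0$ can be steered asymptotically to the origin, with $|y(t)|\le M|y_0|$ and $|u(t)|\le M|y_0|^2$ for a constant $M$.*
2. *If the machine halts, a $C^1$ static feedback makes the origin globally asymptotically stable.*
3. *If it does not, no continuous feedback makes the origin even Lyapunov stable. This includes time-varying feedback and feedback with a finite-dimensional dynamic extension.*

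*Proof.* The hyperplane $r=0$ is invariant. On it, with $u=0$, the dynamics $\dot\xi=-c|\xi|^{q-1}\xi$ tends to zero. For $r\ne0$, put $x=\xi/r$ and introduce the time $s$ by $ds=r^{q-1}dt$. Since $q$ is odd, $s$ is increasing, and

$$\frac{dx}{ds}=F(x)+h(x)\frac u{r^2},\qquad\frac{d\log|r|}{ds}=|x|^2-1.\tag{11}$$

Thus $y\to0$ whenever $x\to0$. By Lemma 4 and (F1), every state can be steered to the origin.

By continuity and compactness, finitely many bounded inputs on finite intervals suffice to bring every unit vector to norm $1/2$. Equation (10) is invariant under $(y,u,t)\mapsto(\lambda y,\lambda^2u,\lambda^{1-q}t)$. Rescaling and concatenating these inputs proves statement 1.

If the machine halts, take $u=r^2u_0(\xi/r)$, extended by zero to $r=0$. Since $u_0$ has compact support, this feedback is smooth away from the origin. It is homogeneous of degree two, and hence $C^1$. By (6) and (11), all trajectories tend to zero. The same compactness and scaling argument gives $|y(t)|\le M|y_0|$, which proves statement 2.

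Now suppose that the machine does not halt. Let $u=u(t,y,\zeta)$, $\dot\zeta=\varphi(t,y,\zeta)$ be a continuous feedback defined near $(y,\zeta)=0$. Multiply the closed-loop field by a non-negative compactly supported cutoff that equals $1$ on a small ball about the origin. Approximate $u$ and $\varphi$ locally uniformly by smooth functions.

Fix a small $r_0>0$, and consider the initial states $(\xi,r,\zeta)=(r_0x_0,r_0,0)$ with $x_0\in D$. For each smooth approximation, $r$ stays positive, and Lemma 5 applies to $x=\xi/r$. It gives a solution with $2r\le|\xi|\le4r$ for all time, along which $r\ge r_0$.

By the Arzelà–Ascoli theorem, the cut-off continuous system has a solution with the same properties. While this solution lies in the small ball, it solves the original closed loop and satisfies $\dot r\ge3r^q$. It must therefore leave the ball. Since $r_0$ is arbitrarily small, the origin is unstable. ∎

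By statement 1 and [27], every system in Theorem 4 can be stabilized by discontinuous feedback in the sample-and-hold sense. The undecidable property is the existence of a continuous stabilizer.

## 5. Illustrative example: models of Galerkin type

Upper-bound control was developed for reduced models of fluid flow, which have the form

$$\dot y=f_0+Ly+N(y)+gu.\tag{12}$$

Here $f_0$ and $g$ are constant, $L$ is negative definite, and $N$ is a quadratic form with $y\cdot N(y)=0$. We show that this structure does not remove the difficulty. Embeddings into quadratic energy-conserving systems are known in the conservative setting [28]. The embedding below is dissipative and attracts all trajectories, whatever the bounded input.

**Theorem 5.** *An algorithm assigns to each Turing machine a system (12) with rational coefficients, diagonal $L$ and seven inputs limited by $|u|\le1$. It also gives a forward invariant absorbing ball $X$ and an uncontrolled equilibrium $y_*$. For the cost $\Phi=|y-y_*|^2+|u|^2$, the following statements hold.*

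1. *Every state can be steered asymptotically to $y_*$ with $\bar\Phi=0$.*
2. *If the machine halts, then $C_{SOS}(1)=0$.*
3. *If it does not, then $C_{SOS}(1)\ge4$, and every continuous controller has a trajectory with $\Phi\ge4$ at all times.*

*The dimension of $y$ depends on the machine.*

*Proof.* Write $P(x)=F(x)+x=\sum_\alpha P_\alpha x^\alpha$, where $\alpha$ ranges over the multi-indices with $2\le|\alpha|\le q$. Let $n_0$ be their number. By (F4), $x\cdot P\le0$ for $|x|\ge5$.

For each $\alpha$, introduce a variable $m_\alpha$. Choose an index $i(\alpha)$ with $\alpha_{i(\alpha)}>0$, and put $\alpha'=\alpha-e_{i(\alpha)}$, where the $e_j$ are the standard basis vectors. Use the convention $m_{e_j}=x_j$. With $\Pi(m)=\sum_\alpha P_\alpha m_\alpha$ and integers $K,\Lambda\ge1$, define

$$\begin{aligned}\dot x&=-x+a\,\Pi(m)-\Lambda^{-1}\sum_\alpha m_{\alpha'}m_\alpha\,e_{i(\alpha)}+u,\\ \dot a&=K(1-a)-x\cdot\Pi(m),\\ \dot m_\alpha&=\Lambda\,(x_{i(\alpha)}m_{\alpha'}-m_\alpha).\end{aligned}\tag{13}$$

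In the variables $y=(x,a,m/\Lambda)$, the quadratic terms cancel in pairs in $y\cdot\dot y$. So (13) has the form (12), and

$$y\cdot\dot y\le-|y|^2+(K+1)|y| .$$

Let $X$ be the ball of radius $R=K+5$, and let $y_*=(0,1,0)$.

*Choice of constants.* Compute rational numbers $M\ge\max(1,\max_{B_5}|P|)$ and $M_0\ge2\sum_\alpha|P_\alpha|+n_0$. Then choose a rational $\eta\in(0,\kappa]$ with $2\eta M_0<1$, and an integer $K\ge14M^2/\eta$. The integer $\Lambda$ is chosen below.

*Reduction to the field $F$.* Fix any input with $|u|\le1$ and any trajectory in $X$. Each of the following bounds is reached in finite time. It then persists, once the preceding bounds hold.

First, induction on $|\alpha|$ in the last equation of (13) gives $|m_\alpha|\le(2R)^{|\alpha|}$. The first equation then bounds $|\dot x|$ by a computable constant independent of $\Lambda$. Hence $|dx^\alpha/dt|\le M_1$, with $M_1$ of the same kind.

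Second, the errors $E_\alpha=m_\alpha-x^\alpha$ satisfy

$$\dot E_\alpha=-\Lambda E_\alpha+\Lambda x_{i(\alpha)}E_{\alpha'}-dx^\alpha/dt .$$

Induction gives $|E_\alpha|\le c_{|\alpha|}/\Lambda$, where $c_1=0$ and $c_j=Rc_{j-1}+M_1+1$. We can therefore compute $\Lambda$ so large that

$$\dot x=-x+aP(x)+u+d_1,\qquad\dot a=K(1-a)-x\cdot P(x)+d_2,\qquad|d_1|,|d_2|\le\eta/2 .$$

Third, $x\cdot P\le5M$ everywhere, which gives $a\ge1-7M/K>0$. Then $|x|$ decreases at a rate of at least $3$ while $|x|\ge5$, which gives $|x|\le5$. In turn, $|x\cdot P|\le5M$ gives $|a-1|\le7M/K$.

We conclude that, after a finite time,

$$\dot x=F(x)+u+d,\qquad|d|\le\eta,\qquad|x|\le5,\tag{14}$$

where $d=(a-1)P(x)+d_1$ is a function of the state.

Now consider the initial states with $x\in D$, $a=1$ and $m_\alpha=x^\alpha$. Enlarge $\Lambda$, if necessary, so that they all lie in $X$. They satisfy every one of the preceding bounds. For them, (14) holds from time zero.

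*Statement 3.* Apply Lemma 5 to these initial states, with $v=u+d$. Since $\Phi\ge|x|^2$, the statement follows.

*Statement 2.* Use $u=k(x)/2$. By (14) and (5), $\varrho=\limsup|x|\le2\eta$. In particular, $u=0$ eventually.

The last equation of (13) gives $\limsup|m_\alpha|\le\varrho^{|\alpha|}$. Since $|a|\le2$, the first equation gives $\varrho\le M_0\varrho^2$. But $M_0\varrho<1$, so $\varrho=0$. Hence $m\to0$, $a\to1$ and $y\to y_*$. Lemma 2 gives $C_{SOS}(1)=0$.

*Statement 1.* Wait until (14) holds. Apply $u=v-d$, with $v$ from Lemma 4, until $x\in B_1$. Then set $u=0$. By (F1), $\limsup|x|\le2\eta$, and the preceding argument gives $y\to y_*$. ∎

## 6. Conclusion

The non-convexity of upper-bound control cannot be removed by any algorithm that works for all polynomial systems and guarantees its accuracy. This remains so for bounded inputs with fixed robustness margins, for a single small input, and for dissipative quadratic models of unrestricted dimension. The same obstruction makes continuous local stabilizability undecidable among asymptotically controllable homogeneous systems. In Theorems 1, 2 and 5, the true optimal cost is zero or nearly so. The difficulty comes from asking one continuous controller to perform well from every initial state.

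The results have limits. The systems are constructed for the purpose, and those of Section 5 are not claimed to be truncations of the Navier–Stokes equations. The costly trajectories may be exceptional, so the theorems do not apply to guarantees for almost every initial state, or to switching controllers. The smallest dimension in which undecidability occurs remains open. So does the case of quadratic models with a single input.
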